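\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Does One Image Suffice for Bi-level Training\\ of a Nonconvex Regularizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex regularizers with thousands of parameters can be adapted to a new imaging domain from a handful of images. We study when the pixels of an image can stand in for independent training samples. We consider global minimizers over a bounded pixel range, squared error and Gaussian noise; if the forward operator has a null space, the model includes a small random linear term. For planar images and local translation-invariant operators, one sufficiently large image is enough. Simultaneously for all convolutional regularizers of bounded range, size and Lipschitz constant, the training error nearly bounds the error on every image with similar patch statistics, once an arbitrarily small Tikhonov term is added at test time. This transfer between similar images fails for three-dimensional denoising. Undersampling is also an obstruction: with two Fourier coefficients missing, $N$ images of arbitrarily large size cannot select between two regularizers with excess risk below order $N^{-1/2}$. Randomly held-out $k$-space samples remove this obstruction. For domains produced by a Lipschitz generator, they give excess risk $\tilde O((p/(Nn))^{1/4})$ with $p$ parameters and $n$ pixels, relative to the best adapter on the retained data. Without held-out data, the excess risk is $\tilde O(\sqrt{p/N})$ on every domain.
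\end{abstract}

\section{Introduction}

A learned regularizer is commonly trained by bi-level optimization: its parameters are chosen so that the minimizers of a variational model are close to reference images. In a new clinical domain such references are scarce. Chen, Ding and Ye \cite{CDY} therefore use a regularizer $\|h(g(x))\|_{2,1}$, freeze the convolutional feature-extractor $g$, and train only the adapter $h$ on the target domain. Their adapter has about $9{,}200$ parameters. Yet with five target images it outperforms the competing methods trained on a hundred.

A generalization bound that counts images cannot explain this. The natural explanation is that one should count pixels, since a convolutional regularizer sees many patches in each image. That explanation is sound when the reconstruction depends stably on the data. The minimizer of a nonconvex objective need not do so. Two very different reconstructions can have almost the same objective value, and a tiny change in the data can then switch the whole image from one to the other. A training image reveals only which of the two won, however many pixels it has.

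We show that the dimension of the image and the range of the forward operator decide whether this can defeat training. All results concern the model of Section~\ref{sec:method}: global minimization over a bounded pixel range, squared error, and Gaussian noise, supplemented by a small Gaussian dither when the operator has a null space. None assumes convexity or stability of the lower-level problem.

\begin{enumerate}
\item \emph{One planar image suffices for local operators} (Theorem~\ref{thm:plane}). For problems such as denoising and deblurring, the error of a bounded Lipschitz convolutional regularizer transfers between any two large images with similar patch statistics. The only change at test time is an arbitrarily small Tikhonov term. The statement is uniform over regularizers, so the extractor may be trained too.

\item \emph{Neither planarity nor locality can be dropped} (Theorem~\ref{thm:lower}). The transfer fails for denoising of volumes. For planar images with two missing Fourier coefficients, every rule for choosing between two convolutional regularizers has worst-case excess risk of order at least $N^{-1/2}$, even as the image size tends to infinity.

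\item \emph{Artificial undersampling makes pixels count again} (Theorem~\ref{thm:pilot}). Center the Tikhonov term at an unbiased image formed from held-out measurements. For every operator and dimension, and every domain that is a Lipschitz image of Gaussian noise, the excess risk over the best adapter on the retained data is $\tilde O((p/(Nn))^{1/4})$.

\item \emph{The frozen extractor costs only a logarithm} (Theorem~\ref{thm:general}). On an arbitrary domain, plain bi-level training has excess risk $\tilde O(\sqrt{p/N})$. With held-out measurements, training on the scan itself comes within $\tilde O(\sqrt{p/n})$ of the best adapter for that scan.
\end{enumerate}

The notation $\tilde O$ hides logarithms and constants of the domain, the noise and the held-out data, which the theorems display.

\paragraph{Paper organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:method} specifies training and testing. The guarantees are proved in Section~\ref{sec:analysis} and the obstructions in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes.

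\paragraph{Notations}
Images are indexed by $V=(\mathbb Z/m\mathbb Z)^d$ and have $n=m^d$ pixels. We treat $\mathbb C^V$ as $\mathbb R^{2n}$ with its Euclidean inner product; standard Gaussian vectors have independent $N(0,1)$ real coordinates. The set $\X=[-1,1]^{2n}$ consists of images whose real and imaginary parts lie in $[-1,1]$. For $x,u\in\X$ put $\err(x,u)=\|x-u\|^2/n\le 8$. Minimization over images is always over $\X$, and an $\eta$-minimizer is a point whose value is within $\eta$ of the minimum. All selections are measurable. The constants $c,C>0$ are absolute unless stated otherwise.

\section{Related work}\label{sec:related}

Bi-level learning of regularizers is surveyed in \cite{CF}, and current convex and nonconvex architectures are compared in \cite{Hertrich}. That patch-based regularizers can be trained on very few images is an established empirical observation \cite{PatchNR}. The analysis in \cite{CDY} proves convergence of the lower-level solver; it does not address generalization.

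Statistical guarantees for learned regularization include those for Tikhonov functionals \cite{Alberti} and for the choice of a regularization parameter \cite{Chirinos}. Nonconvex inner problems are treated in \cite{BNS} through piecewise polynomial structure, with bounds that grow with the dimension of the inner variable. Adapters on pre-trained regression models are studied in \cite{Fukuchi}. These bounds decrease with the number of examples, and not with the size of each example. The closest work on that question is by London, Huang and Getoor \cite{London}. They obtain generalization from one large structured example under stability conditions on the predictor or on a surrogate loss. We need to control the actual error of a possibly discontinuous predictor.

Our planar theorem rests on an idea from statistical physics. Imry and Ma \cite{IM} predicted, and Aizenman and Wehr \cite{AW} proved, that a random field in two dimensions rounds first-order transitions of the quantity to which it couples. Dario, Harel and Peled \cite{DHP} made this quantitative, and Lemma~\ref{lem:round} adapts their multiscale argument. In three dimensions the transition survives \cite{Imbrie,DZ}, which gives one of our counterexamples.

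The difference of optimal values in \eqref{eq:J} appears in direct loss minimization \cite{MHK} and equilibrium propagation \cite{SB}. Holding out $k$-space samples and splitting Gaussian noise are tools of self-supervised reconstruction \cite{Yaman,Pang}. We bound a selection bias by the entropy method of \cite{RZ}. Lemma~\ref{lem:pack} is a continuous relative of isolation and counting bounds in smoothed analysis \cite{BV,RT}.

\paragraph{Our contributions}
To our knowledge, these are the first excess-risk guarantees for bi-level training that improve with image size while allowing general nonconvex regularizers. The rounding theorem alone does not give them. It controls the overlap $\ip{x}{u}$ with the clean image, whereas the error also contains $\|x\|^2$, which is not coupled to the noise. We combine it with a one-sided comparison that requires no uniqueness of ground states. The same comparison shows how held-out data can replace rounding where rounding fails.

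\section{Method}\label{sec:method}

A clean image $u\in\X$ is measured as $y=Au+s\xi$, where $A$ is linear and $\xi$ is standard Gaussian. For a continuous regularizer $R$, the lower-level objective is
\[
\tfrac12\|Ax-y\|^2+R(x)-\tau\ip{\zeta}{x}.
\]
Here $\zeta$ is an independent standard Gaussian dither, drawn afresh for each image, and $\tau\ge0$. Dropping terms that do not involve $x$, we write the objective as
\begin{equation}\label{eq:phi}
\phi_R(x)=\tfrac12\|A(x-u)\|^2+R(x)-\ip{b}{x},\qquad b=sA^*\xi+\tau\zeta .
\end{equation}
A \emph{domain} is a probability distribution of $u$. The noise and dither are independent of $u$.

\begin{assumption}
Condition (A1) is always in force. The others are used only where stated.
\begin{itemize}
\item[(A1)] $\|A\|\le1$ and $\sigma^2I\preceq s^2A^*A+\tau^2I\preceq I$ for some $\sigma>0$.
\item[(A2)] For an integer $M$, the operator $A^*A$ is a convolution whose kernel satisfies $\sum_j(1+|j|)|q_j|\le M$. The regularizers belong to the class $\Rc_M$ of functions $R(x)=\sum_{i\in V}r(x|_{i+U})$, where $U=\{-M,\dots,M\}^d$, $|r|\le M$, and $r$ is $M$-Lipschitz.
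\item[(A3)] The regularizers $R_\theta$ are indexed by a compact set $\Theta\subset[-1,1]^p$, and $|R_\theta-R_{\theta'}|\le Ln\|\theta-\theta'\|_\infty$ on $\X$ for some $L\ge1$.
\item[(A4)] The image $u$ is a $\Gamma$-Lipschitz function of a standard Gaussian vector, with $\Gamma\ge1$.
\end{itemize}
\end{assumption}

For denoising, (A1) needs no dither. For a Fourier mask, any small $\tau>0$ gives $\sigma=\tau$. Condition (A2) admits finite blur kernels and smooth $k$-space windows, but a sharp mask does not in general satisfy it with fixed $M$. The regularizers $\|h(g(x))\|_{2,1}$ of \cite{CDY}, with circular padding and bounded weights, satisfy (A2) and (A3) with constants independent of $n$. Condition (A4) holds with $\Gamma$ independent of $n$ when images are produced by a fixed Lipschitz convolutional network from white noise.

We use two consequences of (A1) repeatedly. First, on an enlarged probability space,
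\begin{equation}\label{eq:split}
b=\sigma\gamma+b',\qquad \gamma\text{ standard Gaussian and independent of }b'.
\end{equation}
Second, for fixed $R$ the minimizer $x_R$ of $\phi_R$ is almost surely unique. Indeed, every minimizer is a subgradient of the convex function $b\mapsto-\min\phi_R$, which is differentiable almost everywhere. The \emph{risk} of $R$ is $\Lc(R)=\E\err(x_R,u)$.

\paragraph{Training}
Let $\mathcal F$ be a class of regularizers that is compact in the uniform norm. Given $N$ independent images $u_j$ with objectives $\phi_R^{j}$, let $\hat R$ solve
\begin{equation}\label{eq:train}
\min_{R\in\mathcal F,\;x_1,\dots,x_N}\ \frac1N\sum_{j=1}^N\err(x_j,u_j)
\qquad\text{s.t.}\quad x_j\in\argmin\phi_R^{j}.
\end{equation}
This is Step 2 of \cite{CDY} with the squared-error loss. Comparing with a fixed regularizer shows that its optimal value $\hat\Lc$ satisfies
\begin{equation}\label{eq:erm}
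\E\hat\Lc\le\Lc^*:=\inf_{R\in\mathcal F}\Lc(R).
\end{equation}

\paragraph{Testing}
A new image is reconstructed as
\begin{equation}\label{eq:test}
\hat x\in\argmin_x\ \big\{\phi_{\hat R}(x)+t\|x-v\|^2\big\}.
\end{equation}
The choice $t=0$ is ordinary testing, and $v=0$ adds a Tikhonov term. For nonlocal operators we take $v$ to be a pilot image.

\begin{definition}\label{def:pilot}
A random vector $v$ is a \emph{pilot} with parameter $\kappa(u)$ if, given $u$, the vector $w=v-u$ is independent of $b$ and $\E[e^{\ip{w}{z}}\mid u]\le e^{\kappa(u)^2\|z\|^2/2}$ for all $z$.
\end{definition}

\paragraph{Artificial undersampling}
Let $\mathsf F$ be the unitary Fourier transform. Suppose a scan acquires a fixed set $\Omega$ of frequencies, and each other frequency independently with probability $\rho$. The acquired values are $\tilde y_k=(\mathsf Fu)_k+s_0\xi_k$. With fresh Gaussian noise $\xi'$, put
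\[
y_k=\tilde y_k+\rho s_0\xi'_k,\qquad (\mathsf Fv)_k=\tilde y_k-s_0\xi'_k/\rho\qquad(k\in\Omega).
\]
Outside $\Omega$, put $(\mathsf Fv)_k=\tilde y_k/\rho$ if $k$ was acquired, and $0$ otherwise. Only $y$ enters the fidelity term, with $s=s_0\sqrt{1+\rho^2}$. The two noises on $\Omega$ are uncorrelated, hence independent. The Fourier coefficients of $v-u$ are independent, centered and sub-Gaussian. So $v$ is a pilot with
\[
\kappa(u)= C\rho^{-1}\Big(s_0+\max_{k\notin\Omega}|(\mathsf Fu)_k|\Big).
\]
Under (A4), if the spectrum of $\E u$ lies in $\Omega$, Gaussian concentration gives $\E\kappa(u)^2\le C\rho^{-2}\Gamma^2\log(2n)$.

\section{Generalization analysis}\label{sec:analysis}

Minimizers of \eqref{eq:phi} can jump, but minimum values are Lipschitz in the data. We therefore compare errors through the quantity
\begin{equation}\label{eq:J}
J(R)=\frac1{nt}\Big(\min_x\big\{\phi_R(x)+t\|x-u\|^2\big\}-\min_x\phi_R(x)\Big),\qquad t>0 .
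\end{equation}

\begin{lemma}\label{lem:J}
Let $\delta\ge0$, and let $\bar x$ minimize $\phi_R+t\|\cdot-u\|^2$.
\begin{enumerate}
\item Every $\delta n$-minimizer $x$ of $\phi_R$ satisfies $J(R)\le\err(x,u)+\delta/t$.
\item Every $\delta n$-minimizer $\hat x$ of $\phi_R+t\|\cdot-v\|^2$ satisfies
\[
\err(\hat x,u)\le J(R)+\frac{\delta}{t}+\frac2n\ip{v-u}{\hat x-\bar x}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, insert $x$ in the first minimum of \eqref{eq:J}. For the second, compare $\hat x$ with $\bar x$ and expand the squares around $u$:
\[
\phi_R(\hat x)+t\|\hat x-u\|^2\le\phi_R(\bar x)+t\|\bar x-u\|^2+2t\ip{v-u}{\hat x-\bar x}+\delta n .
\]
Now use $\phi_R(\hat x)\ge\min\phi_R$.
\end{proof}

Thus a small training error forces a small $J$, and $J$ passes from one image to another. It remains to control the inner product in the second claim.

\subsection{Planar images and local operators}

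Let $d=2$ and assume (A2). For $B\subset V$ define
\[
H_B(x)=\tfrac12\|A\,1_B(x-u)\|^2+\sum_{i:\,i+U\subset B}r(x|_{i+U})-\ip{1_Bb}{x},
\]
which involves only the pixels in $B$. A square of side $\ell$ has at most $2\ell|j|$ pixels $i$ for which $i+j$ lies outside it, and $O_M(\ell)$ patches cross its boundary. Hence there is $K_0=K_0(M)$ with the following property. If $B_1,\dots,B_k$ are disjoint squares of side $\ell$ and $B_0$ is the rest of $V$, then
\begin{equation}\label{eq:surface}
\Big|\phi_R-\sum_{j=0}^kH_{B_j}\Big|\le K_0k\ell\quad\text{on }\X.
\end{equation}

Put $K=2K_0+18$. Call $x$ \emph{admissible in a square $B$} if
\[
H_{B'}(x)\le\min H_{B'}+K\,\mathrm{side}(B')\qquad\text{for every square }B'\subset B.
\]
Let $\psi_B$ be the supremum of $\ip{1_Bu}{x-x'}$ over admissible $x,x'$, or $0$ if there are none. Then $0\le\psi_B\le4|B|$, and $\psi_B$ depends on $b$ only through $1_Bb$. If $B$ is partitioned into squares $B'$, then $\psi_B\le\sum\psi_{B'}$.

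\begin{lemma}\label{lem:round}
For $\eps\in(0,1)$ there is an integer $\ell\le\exp\exp(CK^2\sigma^{-2}\eps^{-4})$, depending only on $K/\sigma$ and $\eps$, such that
\[
\E[\psi_B\mid b']\le3\eps|B|
\]
for every square $B$ of side $\ell$, every $R\in\Rc_M$ and every $u\in\X$.
\end{lemma}

\begin{proof}
We condition on $b'$ throughout. We first show that a square $B$ of any side $l$ satisfies
\begin{equation}\label{eq:good}
\mathbb P(\psi_B\le\eps|B|)\ge\beta:=\mathbb P\big(|N(0,1)|>48K/(\sigma\eps^2)\big).
\end{equation}
We may assume $1_Bu\ne0$. Put $e=1_Bu/\|1_Bu\|$ and $z=\ip{\gamma}{e}$, and fix the component of $\gamma$ orthogonal to $e$. The function $\Phi(z)=-\min H_B/(\sigma l)$ is convex, with slopes in $[-\sqrt2,\sqrt2]$. If $x$ is admissible at $z$, then for $a>0$,
\[
\Phi(z\pm a)\ge\Phi(z)-K/\sigma\pm a\ip{e}{x}/l .
\]
Write $D(z)=\Phi(z+a)+\Phi(z-a)-2\Phi(z)\ge0$. Use the upper sign for $x$ and the lower sign for $x'$, and add. Since $\|1_Bu\|\le\sqrt2\,l$, we obtain
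\[
\frac{\psi_B}{|B|}\le\sqrt2\,\frac{D(z)+2K/\sigma}{a}.
\]
Take $a=8K/(\sigma\eps)$. Then $\psi_B\le\eps|B|$ unless $D(z)>a\eps/4$. Moreover,
\[
\int_{\mathbb R}D(z)\,dz=a^2\big(\Phi'(+\infty)-\Phi'(-\infty)\big)\le3a^2 .
\]
So the exceptional values of $z$ have Lebesgue measure at most $12a/\eps=96K/(\sigma\eps^2)$. Among sets of given length, the centered interval has the largest Gaussian measure. This proves \eqref{eq:good}.

Now let $k=\lceil2/(\beta\eps)\rceil$, and let $\mu_j$ be the largest value of $\E\psi_B/|B|$ over squares of side $k^j$. Split a square $B$ of side $k^{j+1}$ into $k^2$ equal squares $B'$, and put $S=\sum\psi_{B'}/|B|$. The summands are independent and lie in $[0,4/k^2]$. Thus $\E S\le\mu_j$ and $\E|S-\E S|\le2/k$. Let $\mathcal E$ be the event in \eqref{eq:good}. Using $\psi_B/|B|\le S$ off $\mathcal E$, we get
\[
\E\psi_B/|B|\le\eps\,\mathbb P(\mathcal E)+\mu_j\,\mathbb P(\mathcal E^c)+2/k .
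\]
Therefore $(\mu_{j+1}-\eps)_+\le(1-\beta)(\mu_j-\eps)_++\beta\eps$, and $\mu_j\le2\eps+4e^{-\beta j}$. Take $j=\lceil\beta^{-1}\log(4/\eps)\rceil$ and $\ell=k^j$.
\end{proof}

Planarity enters in \eqref{eq:good}. The boundary energy of a square and the effect of a unit change in $z$ are both of order $l$, so $\beta$ does not depend on the scale.

Let $\pi_l(u)$ be the empirical distribution of the $n$ patches of size $l\times l$ in $u$. Let $W_l(u,u')$ be the Wasserstein-1 distance between $\pi_l(u)$ and $\pi_l(u')$ for the root-mean-square metric $\|z-z'\|/l$ on patches.

\begin{theorem}\label{thm:plane}
Let $d=2$, and fix $M$, $\sigma$ and $\eps>0$. There is $t_0>0$ such that for each $t\in(0,t_0]$ there are $\delta,c>0$ and integers $l,m_0$, depending only on $(M,\sigma,\eps,t)$, for which the following hold under (A1) and (A2).
\begin{enumerate}
\item Let $m\ge m_0$, and let $u,u'\in\X$ be any images with $W_l(u,u')\le\delta$. Denote their objectives by $\phi_R$ and $\phi'_R$. With probability at least $1-e^{-cn}$,
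\[
\err(x',u')\le\err(x,u)+\eps
\]
simultaneously for all $R\in\Rc_M$, all $\delta n$-minimizers $x$ of $\phi_R$, and all $\delta n$-minimizers $x'$ of $\phi'_R+t\|\cdot\|^2$.

\item Let the domain consist of $m\times m$ windows of a stationary ergodic random field on $\mathbb Z^2$. For any compact $\mathcal F\subset\Rc_M$, train by \eqref{eq:train} with $N=1$, and test by \eqref{eq:test} with $v=0$. Then
\[
\limsup_{m\to\infty}\big(\E\err(\hat x,u)-\Lc^*\big)\le\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $C$ may depend on $M$. It suffices to take $\eps<1$ and prove the first claim with $C\eps$ in place of $\eps$. Take $\ell$ from Lemma~\ref{lem:round}, and set
\[
t_0=1/\ell,\qquad\delta=\eps t,\qquad l=\lceil1/\delta\rceil,\qquad m_0\ge l/\delta .
\]
By the Arzel\`a--Ascoli theorem, the patch functions $r$ have a finite $\delta$-net in the uniform norm. Its size does not depend on $m$.

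We first compare $J$ on the two images. For $\lambda\in\{0,t\}$ put
\[
E_\lambda(u)=\frac1n\min_x\{\phi_R(x)+\lambda\|x-u\|^2\}.
\]
For a square $B$ of side $l$ on which $u$ equals the patch $z$, put
\[
e_\lambda(z)=l^{-2}\,\E\min_x\{H_B(x)+\lambda\|1_B(x-u)\|^2\}.
\]
By translation invariance, $e_\lambda$ does not depend on the position of $B$. It is bounded by $C$ and is $C$-Lipschitz in the patch metric. Tile $V$ by such squares, leaving at most $2lm$ pixels. The leftover pixels contribute at most $Clm$ in expectation. Apply \eqref{eq:surface} and average over all translates of the tiling:
\[
\Big|\E E_\lambda(u)-\int e_\lambda\,d\pi_l(u)\Big|\le C\Big(\frac1l+\frac lm\Big)\le C\delta .
\]
Hence $|\E E_\lambda(u)-\E E_\lambda(u')|\le C\delta$. As a function of $b$, $E_\lambda$ is $\sqrt{2/n}$-Lipschitz. It therefore deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/4}$. Replacing $r$ by a nearest net element changes $E_\lambda$ by at most $\delta$. A union bound shows that, outside an event of exponentially small probability,
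\begin{equation}\label{eq:JJ}
|J(R)-J'(R)|\le C\delta/t=C\eps\qquad\text{for all }R\in\Rc_M,
\end{equation}
where $J'$ is defined by \eqref{eq:J} for $u'$.

Next we control the overlap on the image $u'$. Tile $V$ by squares $B$ of side $\ell$, leaving at most $2\ell m\le2\eps n$ pixels. For a fixed net element, the variables $\psi_B$ are independent given $b'$. Lemma~\ref{lem:round} and Hoeffding's inequality give
\begin{equation}\label{eq:sumpsi}
\sum_B\psi_B\le4\eps n
\end{equation}
with probability at least $1-\exp(-\eps^2n/(8\ell^2))$. We work on the event that \eqref{eq:JJ} holds and that \eqref{eq:sumpsi} holds for every net element. For $m_0$ large, it has probability at least $1-e^{-cn}$.

Fix $R\in\Rc_M$. Let $\bar x$ minimize $\phi'_R+t\|\cdot-u'\|^2$, and let $\tilde x$ minimize $\phi'_R+t\|\cdot\|^2+t\ip{u'}{\cdot}$. Both perturbations are sums of single-pixel terms bounded by $8t$. Form $H$ from $u'$ and the net element nearest to $r$. In a square $B'$ of side $\ell'\le\ell$, replace $\bar x$ or $\tilde x$ by a minimizer of $H_{B'}$. This cannot decrease the corresponding objective. By \eqref{eq:surface} and $\delta\le t$, both points therefore satisfy
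\[
H_{B'}\le\min H_{B'}+2K_0\ell'+18t\ell'^2\le\min H_{B'}+K\ell' .
\]
So both are admissible in every tile, and \eqref{eq:sumpsi} gives $\ip{u'}{\bar x-\tilde x}\le12\eps n$. Comparing $\tilde x$ with the $\delta n$-minimizer $x'$ gives $\ip{u'}{\tilde x-x'}\le\delta n/t=\eps n$. Lemma~\ref{lem:J} with $v=0$ and \eqref{eq:JJ} now yield
\[
\err(x',u')\le J'(R)+27\eps\le J(R)+C\eps\le\err(x,u)+C\eps .
\]
This proves the first claim.

For the second, the ergodic theorem shows that the patch distributions of the training and test images converge in probability to the same limit. Patches that wrap around form a vanishing fraction. Thus $W_l\le\delta$ with probability tending to one. The first claim is uniform in $R$, so it applies to $\hat R$. Since errors are bounded, $\E\err(\hat x,u)\le\E\hat\Lc+\eps+o(1)$. Now use \eqref{eq:erm}.
\end{proof}

\subsection{Arbitrary operators with a pilot image}

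We now allow any dimension and any operator, and the regularizers need not be local. Under (A3), write
\[
\Lambda=p\log(2LNn/\sigma).
\]
The frozen extractor enters the bounds below only through $\log L$.

\begin{theorem}\label{thm:pilot}
Assume (A1), (A3) and (A4). Train by \eqref{eq:train}, and test by \eqref{eq:test} with a pilot $v$. Suppose $\E\kappa(u)^2\le\kappa^2$ with $\kappa\ge1$, and suppose $\Delta:=\Gamma\sqrt{\Lambda/(Nn)}\le1$. Then the choice $t=\sqrt{\sigma\Delta}/\kappa$ gives
\[
\E\err(\hat x,u)\le\Lc^*+C\kappa\sqrt{\frac{\Gamma}{\sigma}}\,\Big(\frac{\Lambda}{Nn}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $\bar J(\theta)=\E J(R_\theta)$, and let $\hat J(\theta)$ be the average of $J(R_\theta)$ over the training images. Since $t\le1$, both minima in \eqref{eq:J} are $C\sqrt n$-Lipschitz in $(u,b)$, whatever the regularizer. By (A4) and Gaussian concentration, $\bar J(\theta)-\hat J(\theta)$ is sub-Gaussian with parameter $C\Gamma/(t\sqrt{Nn})$. It is also $4L/t$-Lipschitz in $\theta$. Taking the maximum over a net of mesh $1/(LNn)$, we find
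\[
\E\sup_\theta\big(\bar J(\theta)-\hat J(\theta)\big)\le C\Delta/t .
\]
Write $\hat R=R_{\hat\theta}$. The first claim of Lemma~\ref{lem:J} gives $\hat J(\hat\theta)\le\hat\Lc$. By \eqref{eq:erm},
\begin{equation}\label{eq:Jbar}
\E\bar J(\hat\theta)\le\Lc^*+C\Delta/t .
\end{equation}

For the test image, condition on $\hat\theta$, $u$ and $b'$, and let $w=v-u$. The point $\bar x$ of Lemma~\ref{lem:J} is independent of $w$, so $\E\ip{w}{\bar x}=0$. The point $\hat x$ depends on $(\gamma,w)$ only through $Z=\sigma\gamma+2tw$; write $\hat x=T(Z)$. The relative entropy of the law of $(w,Z)$ with respect to that of $(w,\sigma\gamma)$ is
\[
2t^2\,\E\|w\|^2/\sigma^2\le4n\kappa(u)^2t^2/\sigma^2 .
\]
Since $\|T\|^2\le2n$, Definition~\ref{def:pilot} gives $\log\E e^{\lambda\ip{w}{T(\sigma\gamma)}}\le\lambda^2n\kappa(u)^2$. The Donsker--Varadhan inequality then yields
\[
\lambda\,\E\ip{w}{\hat x}\le n\kappa(u)^2\big(4t^2/\sigma^2+\lambda^2\big).
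\]
With $\lambda=2t/\sigma$, this becomes $\E\ip{w}{\hat x}\le4n\kappa(u)^2t/\sigma$. Remove the conditioning, and combine the second claim of Lemma~\ref{lem:J} with \eqref{eq:Jbar}:
\[
\E\err(\hat x,u)\le\Lc^*+C\Delta/t+8\kappa^2t/\sigma .
\]
The stated value of $t$ balances the last two terms.
\end{proof}

\subsection{Arbitrary domains}

Without assumptions on the images, we count the reconstructions that a family of adapters can produce. The next lemma does this despite their discontinuous dependence on $\theta$.

\begin{lemma}\label{lem:pack}
Let $G$ be continuous on $[-1,1]^D$, and let $\gamma$ be standard Gaussian in $\mathbb R^D$. Let $S$ be the set of $\eta$-minimizers of $G-\sigma\ip{\gamma}{\cdot}$, where $\eta=\sigma/(4D^2)$. The largest number $P$ of points of $S$ with mutual distances greater than $1$ satisfies $\E P\le e^5$.
\end{lemma}

\begin{proof}
Put $a=\sigma/D$, and let $T(w)$ minimize $G+\frac a2\|\cdot\|^2-\ip{w}{\cdot}$ on the cube. Suppose $z\in\mathbb R^D$ is within distance $1/2$ of some $x\in S$. Then $\|z\|\le2\sqrt D$. The point $T(\sigma\gamma+az)$ minimizes $G-\sigma\ip{\gamma}{\cdot}+\frac a2\|\cdot-z\|^2$. Comparing it with $x$ gives
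\[
\|T(\sigma\gamma+az)-z\|^2\le\tfrac14+2\eta/a=\tfrac14(1+2/D)=:\varrho^2 .
\]
Let $\omega_D$ be the volume of the unit ball, and let $\varphi$ be the density of $\sigma\gamma$. The $1/2$-neighborhood of $S$ contains $P$ disjoint balls of radius $1/2$. By Fubini's theorem and the substitution $w=\sigma\gamma+az$,
\begin{align*}
2^{-D}\omega_D\,\E P
&\le\int\!\!\int_{\|z\|\le2\sqrt D}1\{\|T(w)-z\|\le\varrho\}\,\varphi(w-az)\,dz\,dw\\
&\le\varrho^D\omega_D\int\varphi(w)\exp\Big(\frac{2\|w\|}{\sigma\sqrt D}\Big)dw .
\end{align*}
Gaussian concentration bounds the last integral by $e^{2+2/D}\le e^4$. Finally, $(2\varrho)^D\le e$.
\end{proof}

\begin{theorem}\label{thm:general}
Assume (A1) and (A3).
\begin{enumerate}
\item For every domain, the solution of \eqref{eq:train} satisfies $\E\Lc(\hat R)\le\Lc^*+C\sqrt{\Lambda/N}$.
\item Let $u\in\X$ be any image, let $v$ be a pilot, and put $\mathcal M=\bigcup_\theta\argmin\phi_{R_\theta}$. Let $\hat x$ be a point of $\mathcal M$ nearest to $v$; that is, solve \eqref{eq:train} with $N=1$ and with $v$ as the reference image. Then
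\[
\E\err(\hat x,u)\le\E\min_{x\in\mathcal M}\err(x,u)+C\kappa(u)\sqrt{\Lambda/n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal M_N\subset\X^N$ be the set of all tuples $(x_1,\dots,x_N)$ that are feasible in \eqref{eq:train} for some $\theta$. Put $D=2Nn$ and $\eta=\sigma/(4D^2)$. Take a net of $\Theta$ with mesh $\eta/(2LNn)$ and at most $e^{C\Lambda}$ points. Every tuple in $\mathcal M_N$ is an $\eta$-minimizer of $\sum_j\phi^j_{R_\theta}(x_j)$ for some $\theta$ in the net. Apply Lemma~\ref{lem:pack} at each net point, conditionally on the images and the vectors $b'$. It follows that $\mathcal M_N$ is covered by $\mathcal N$ unit balls centered in $\X^N$, where
\begin{equation}\label{eq:cover}
\E\log\mathcal N\le\log\E\mathcal N\le C\Lambda .
\end{equation}

Let $f_j(\theta)$ be the least error among the minimizers of $\phi^j_{R_\theta}$. By almost sure uniqueness, $\E f_j(\theta)=\Lc(R_\theta)$ for each $\theta$. Let $\epsilon_j$ be independent random signs. By \eqref{eq:erm} and symmetrization,
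\[
\E\Lc(\hat R)-\Lc^*\le2\,\E\sup_\theta\frac1N\sum_j\epsilon_jf_j(\theta)
\le2\,\E\sup_{\mathcal M_N}\frac1N\sum_j\epsilon_j\err(x_j,u_j).
\]
Moving a tuple by distance $1$ changes the last average by at most $6/\sqrt{Nn}$. Given the data, the expected maximum over the $\mathcal N$ centers is at most $8\sqrt{2\log\mathcal N/N}$. Together with \eqref{eq:cover}, this proves the first claim.

For the second, let $x^\circ$ be a point of $\mathcal M=\mathcal M_1$ nearest to $u$, and let $w=v-u$. Then
\[
\err(\hat x,u)\le\err(x^\circ,u)+\tfrac2n\ip{w}{\hat x-x^\circ}.
\]
The set $\mathcal M$ is independent of $w$, so $\E\ip{w}{x^\circ}=0$. The sub-Gaussian maximal inequality over the centers gives
\[
\E\Big[\sup_{x\in\mathcal M}\ip{w}{x}\,\Big|\,b\Big]\le2\kappa(u)\sqrt{n\log\mathcal N}+\E\|w\| .
\]
Since $\E\|w\|\le\kappa(u)\sqrt{2n}$, the claim follows from \eqref{eq:cover}.
\end{proof}

\section{Counterexamples and discussions}\label{sec:lower}

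Both obstructions already occur for constant images. For $|h|\le1/2$, let $u^h$ be the image with real part $\frac12+h$ and imaginary part $\frac12-h$ at every pixel.

\begin{theorem}\label{thm:lower}
In each of the following settings there are $R_1,R_2\in\Rc_M$, with $M$ absolute and patch functions independent of $m$, that have the stated property.
\begin{enumerate}
\item Let $d=3$, $A=I$ and $\tau=0$, and let $s>0$ be a small constant. There are $c,t_1>0$ and numbers $C_m$ such that the following holds for all $h\in(0,t_1]$, all $t\in[0,t_1]$ and all sufficiently large $m$. On $u^h$, the expected error of $R_1+t\|\cdot\|^2$ is at most $C_m-c$, and that of $R_2+t\|\cdot\|^2$ is at least $C_m+c$. On $u^{-h}$ the roles are reversed. In particular, the first claim of Theorem~\ref{thm:plane} is false for $d=3$.

\item Let $d=2$, let $m\ge4$ be even, and let $s=\tau=10^{-3}$. Let $A$ be the Fourier transform with the frequencies $(m/2,0)$ and $(0,m/2)$ deleted. For every $N$ and every rule that selects $\hat R\in\{R_1,R_2\}$ from $N$ training images and their measurements, some domain satisfying (A4) with $\Gamma=2$ has
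\[
\E\Lc(\hat R)-\min_j\Lc(R_j)\ge\frac c{\sqrt N}-\frac C{\sqrt n}.
\]
The same holds if $t\|\cdot\|^2$, with $0\le t\le1/64$, is added to both regularizers.
\end{enumerate}
\end{theorem}

\begin{proof}
In both settings we take
\[
R_1(x)=\Psi(\operatorname{Re}x)+\tfrac12\|\operatorname{Im}x\|^2,\qquad
R_2(x)=\Psi(\operatorname{Im}x)+\tfrac12\|\operatorname{Re}x\|^2 .
\]
The real and imaginary parts decouple. Consider $R_1+t\|\cdot\|^2$ on $u^h$. The problem for the imaginary part is $1$-strongly convex, so its error is $C$-Lipschitz in $(h,t)$. The real part $a\in[-1,1]^V$, with mean $\bar a$, minimizes an energy of the form $H(a)-hn\bar a$.

Our choices of $\Psi$ will make the law of $H$ invariant under an isometry that reverses $\bar a$. Then $\E\|a\|^2$ is even in $h$, and $F(h)=\E\bar a$ is odd. Comparing minimizers at two values of $h$ shows that $F$ is nondecreasing. The error of the real part is $\|a\|^2/n-\bar a+\frac14+O(|h|)$. Hence the expected errors of the two regularizers are
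\begin{equation}\label{eq:GF}
G(h)-F(h)+O(|h|)\qquad\text{and}\qquad G(h)+F(h)+O(|h|),
\end{equation}
with the same even function $G$.

For the first claim, let $\Psi(a)=\sum_i(\frac12a_i-2a_i^2)-\sum_{i\sim j}a_ia_j$, where the last sum is over nearest-neighbor edges. For $t\le1$ the objective is strictly concave in each $a_i$, so its minimizers lie in $\{\pm1\}^V$. On this set, up to a constant,
\[
H(a)=-\sum_{i\sim j}a_ia_j-s\sum_i(\operatorname{Re}\xi_i)\,a_i .
\]
This is the random-field Ising model, and its law is invariant under $a\mapsto-a$. Here $F$ does not depend on $t$, and we may take $G=C_m+O(t)$.

We use the following theorem \cite{Imbrie,DZ}. For small $s$ there is $\mu>0$ such that, in every cube of $\mathbb Z^3$, the ground state $a^+$ with plus boundary condition satisfies $\E a_i^+\ge\mu$ at every site. (The bound at the center extends to all sites, because $a^+$ decreases as the cube grows.) Changing the boundary condition changes energies by $O(m^2)$, so $a^+$ is an $O(m^2)$-minimizer of $H$ on the torus. Comparing it with the minimizer of $H-hn\bar a$ gives $F(h)\ge\mu-C/(hm)$. The error bounds now follow from \eqref{eq:GF}. Since $u^h$ and $u^{-h}$ differ by at most $3h$ at each pixel, their patch distributions are arbitrarily close when $h$ is small.

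For the second claim, let $\chi^k_i=(-1)^{i_k}$ and $\alpha_k=\ip{\chi^k}{a}/n$ for $k=1,2$. Consider four $2\times2$ patterns: the positive ones $(1\pm\chi^1)/2$ and the negative ones $-(1\pm\chi^2)/2$. Let $d_i(a)\le2$ be the distance, in the maximum norm, from the patch of $a$ at $i$ to this set. Let $\bar d$ be its average over $i$. With $\Psi(a)=\sum_i(\frac12a_i-\frac12a_i^2+3d_i(a))$, we have
\[
H(a)=n\big(3\bar d-\tfrac12\alpha_1^2-\tfrac12\alpha_2^2\big)+t\|a\|^2-\ip{\operatorname{Re}b}{a}.
\]
Its law is invariant under transposing $a$ and changing its sign.

Let $f$ be the fraction of patches whose nearest pattern is positive, with ties broken arbitrarily. Averaging over patches gives
\[
|\bar a-(f-\tfrac12)|\le\bar d,\qquad|\alpha_1|\le\tfrac f2+\bar d,\qquad|\alpha_2|\le\tfrac{1-f}2+\bar d .
\]
It follows that
\[
\alpha_1^2+\alpha_2^2\le\tfrac18+\tfrac12(f-\tfrac12)^2+5\bar d\le\tfrac18+\tfrac12\bar a^2+6\bar d .
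\]
So the first term of $H$ is at least $-5n/64$ when $|\bar a|\le1/4$. At $a=(1+\chi^1)/2$ it equals $-n/8$.

Let $E_+$, $E_0$ and $E_-$ be the minima of $H$ over $\bar a\ge\frac14$, $|\bar a|\le\frac14$ and $\bar a\le-\frac14$, respectively. As $t\le1/64$, we have $E_+<E_0$ whenever $\|\operatorname{Re}b\|<\sqrt n/64$. By Markov's inequality, this fails with probability at most $8192s^2$. The difference $E_+-E_-$ has mean zero by symmetry, and variance at most $8s^2n$ by the Gaussian Poincar\'e inequality. Thus $E_+<E_0$ and $E_+-E_-<\sqrt n$ hold together with probability at least $0.99$. On this event, for $h\ge2/\sqrt n$, every minimizer of $H-hn\bar a$ has $\bar a\ge1/4$. Therefore
\begin{equation}\label{eq:jump}
F(h)\ge1/5\qquad\text{for }h\ge2/\sqrt n .
\end{equation}

Put $\nu=N^{-1/2}$. Define two domains by $u=u^h$, where $h$ is $z/\sqrt n$ clipped to $[-\frac12,\frac12]$ and $z\sim N(\pm\nu,1)$. Both satisfy (A4), and $\E|h|\le2/\sqrt n$. Let $\varphi$ be the standard normal density. Since $F$ is odd and nondecreasing, \eqref{eq:jump} gives
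\[
\E_+F(h)=-\E_-F(h)\ge\frac15\int_2^\infty\big(\varphi(z-\nu)-\varphi(z+\nu)\big)dz\ge\frac25\varphi(3)\,\nu .
\]
By \eqref{eq:GF}, $\Lc(R_2)-\Lc(R_1)\ge c\nu-C/\sqrt n$ on the first domain, and the same holds with the indices exchanged on the second. The training data depend on the domain only through $z_1,\dots,z_N$. Every test between the two means errs, on one of the domains, with probability at least $\mathbb P(N(0,1)>1)$. This proves the second claim.
\end{proof}

The second claim shows that the dependence on $N$ in the first claim of Theorem~\ref{thm:general} is optimal up to a logarithm. Its domains and regularizers satisfy the hypotheses of Theorem~\ref{thm:pilot}. The gain from image size in that theorem is therefore due to the pilot, and no change in the training rule alone can produce it.

\paragraph{Current limitations}
The results concern global minimizers, or near-minimizers in Theorem~\ref{thm:plane}. This matches the bi-level model of \cite{CDY}, but their solver is only guaranteed to approach stationary points. The image size required by our proof of Theorem~\ref{thm:plane} is doubly exponential in $\eps^{-4}$, so that theorem gives no numerical guarantee at practical resolutions. For undersampled data, the benchmark $\Lc^*$ is that of the dithered model on the retained measurements. Our pilot holds out individual frequencies; holding out whole lines gives a larger $\kappa$. We do not know whether the Tikhonov term can be removed from Theorem~\ref{thm:plane}, or whether the exponent $1/4$ in Theorem~\ref{thm:pilot} is optimal.

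\section{Conclusions}\label{sec:conclusion}

Pixels can replace training images for a nonconvex regularizer when something prevents the reconstruction from falling into a worse state of nearly equal energy. For local problems in the plane, nondegenerate Gaussian noise and a small Tikhonov term do this. For volumes and for sharp Fourier masks they may not, and then a small amount of randomly held-out data does it on domains with a Lipschitz generator. On arbitrary domains, the number of images needed is at most the number of adapter parameters times a logarithm, at fixed accuracy.

\end{document}
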